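# FOLD: Folding Outputs into the Learner's Dynamics for Last-Iterate Guarantees in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained reinforcement learning (CRL) reduces to standard RL, but the usual reduction returns a mixture: one policy is drawn at random and followed for the whole episode. Methods that return a single stationary policy instead modify the learner, through optimism or regularization. We show that an unmodified solver suffices, provided it can be run under action noise and from states reached by earlier policies. Our method, FOLD, turns the solver's past outputs into action noise for its next call.

Consider any feasible discounted problem with countable spaces, bounded rewards, $N$ constraints and effective horizon $H$. With high probability, $\tilde O(H^2/\epsilon^2)$ calls to a $\delta$-accurate solver give a stationary policy with error $\epsilon+\tilde O(H\delta)$. The dependence on $N$ is logarithmic. Up to logarithms, the factor $H$ is necessary for reductions that make the same kind of calls and see states only through the solver's outputs.

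Suppose further that actions are finite and can be masked, and that the solver returns action values with uniform error $O(\epsilon^2/(N^3H^2))$. Then $O(N^2\log^2(NH/\epsilon))$ calls give an $\epsilon$-accurate stationary policy built from $N+1$ deterministic ones, the fewest possible in general.

## 1 Introduction

A robot that must limit its torque, or a cooling system that must remain stable, is eventually deployed with one controller. Most guarantees in CRL concern something else: an average over the policies visited during training. The individual policies may swing between earning reward and obeying the constraints.

Moskovitz et al. (2023) identified three obstacles to closing this gap. Fixing the optimal Lagrange multiplier does not solve the problem. Averaging network parameters does not average behavior. Finally, adding optimism only to the multiplier does not stop the oscillations. Their method, ReLOAD, therefore changes the policy learner too, and its guarantee covers updates on occupancy measures. Later analyses use regularized or otherwise specialized learners. With function approximation, reaching accuracy $\epsilon$ has required approximation error of order $\epsilon^8$ (Ding et al., 2023) and, more recently, $\epsilon^4$ (Lu et al., 2026b).

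This leaves a basic question. Suppose we have an RL algorithm that works, and know nothing about how. Can it be made to produce a stationary solution of the constrained problem, and how much of its accuracy must be lost?

We answer by changing the learner's environment. Our contributions are as follows. **(1)** We show that reductions which use multipliers, action noise and roll-ins, and see states only through the solver, must amplify its error by $\Omega(H/\log H)$. A factor $H^{1/3}$ remains necessary with regularizers (Theorem 3.1). **(2)** We introduce FOLD, which matches the first bound up to logarithms and needs no coverage or Slater condition (Theorem 4.2, Corollary 4.3). With uniformly approximate critics, its error is linear in the critic error (Corollary 4.4). **(3)** Given accurate action values and action masking, we reduce the number of calls to $O(N^2\log^2(NH/\epsilon))$ and the number of stored policies to $N+1$ (Theorem 4.5).

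## 2 Reinforcement Learning with Constraints

A constrained MDP (CMDP; Altman, 1999) has states $\mathcal S$, actions $\mathcal A$, a kernel $P$, an initial distribution $\rho$ and a discount $\gamma$. We take $\mathcal S$ and $\mathcal A$ countable; no bound depends on their sizes. There are rewards $r_0,\dots,r_N$ and thresholds $\theta_1,\dots,\theta_N$, all in $[-1,1]$, with $N\ge1$. Write

$$H=\frac1{1-\gamma},\qquad m=N+1,\qquad u=(r_0,-r_1,\dots,-r_N).$$

A policy $\sigma$, possibly with memory, has the value vector

$$J(\sigma)=(1-\gamma)\,\mathbb E\sum_{k\ge0}\gamma^k u(s_k,a_k).$$

The goal is to maximize $J_0$ subject to $J_n\ge-\theta_n$ for $n\ge1$. We assume feasibility throughout. With $v^\star$ the optimal value and $b^\star=(v^\star,-\theta)$, define

$$\operatorname{err}(\sigma)=\max_{0\le n\le N}\big(b^\star_n-J_n(\sigma)\big)_+ .$$

This is the larger of the suboptimality and the worst constraint violation. Appendix A discusses earlier work.

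### 2.1 Standard RL as a Subroutine

Let $c$ be a stationary policy and $p\in[0,1]$. The *noisy MDP* $\mathcal M[c,p]$ executes the requested action with probability $p$, and otherwise executes an action drawn from $c(\cdot\mid s)$. It is an ordinary MDP on the original states and actions.

**Definition 2.1 (Solver).** A call specifies a noisy MDP, a start distribution $\nu$, and weights $\lambda$ in the simplex $\Delta_m$. It has *accuracy* $\delta$ if it returns a stationary policy $\pi$ with

$$\mathbb E_{s\sim\nu}\big[V^\star(s)-V^\pi(s)\big]\le\delta .$$

Here values refer to the reward $\langle\lambda,u\rangle$ in the noisy MDP and are normalized by $1-\gamma$.

Up to scale, this reward is the usual Lagrangian one. Our start distributions are *roll-ins*: run a known policy from $\rho$ for a random time, then hand over control. No state resets are needed.

### 2.2 Average- vs. Last-Iterate Guarantees

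An average-iterate guarantee bounds the error of a mixture. By a *last-iterate guarantee* we mean a bound on the error of the one stationary policy held at the end of training. It is a finite-time statement about values, and does not assert convergence of multipliers.

Mixtures inherit the solver's accuracy without loss. The following is standard.

**Lemma 2.2 (Average Iterates).** *Given a solver of known accuracy $\delta$, $O(\epsilon^{-2}\log m)$ calls with $p=1$ and $\nu=\rho$ produce a mixture with error at most $\delta+\epsilon$. Each returned policy needs one evaluation of $J$ to accuracy $\epsilon/4$.*

## 3 The Price of a Single Policy

Call a reduction *blind* if it uses states only through the solver's outputs. That is, its noise policies and its final stationary policy at $s$ are functions of the returned policies evaluated at $s$, and of returned action values when these are available. It may know the CMDP, make unlimited calls and choose arbitrary start distributions. Blindness formalizes leaving all representation learning to the solver.

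**Theorem 3.1 (Stationarity Costs Accuracy).** *Let $H\ge512$. In each case below there is a finite CMDP with two actions and one constraint, and a solver, against which every blind reduction has the stated error.*

*(a) For every $\delta>0$, with calls of accuracy $\delta$,*

$$\operatorname{err}\ge\tfrac1{80}\min\{1,\ H\delta/\ln H\}.$$

*This holds even if each call also returns the optimal action values to uniform accuracy $\delta$.*

*(b) If calls must use $\nu=\rho$ and return only policies, then $\operatorname{err}\ge3/16$, even at accuracy $(2/3)^{H/4-2}$.*

*(c) Suppose calls return only policies, but may use signed weights with $\|\lambda\|_1\le1$ and add any continuous concave bonus on the action distribution. The bonus may depend on earlier outputs at the current state. For every $\delta>0$, with accuracy $\delta$ for the regularized objective,*

$$\operatorname{err}\ge\tfrac1{28}\min\{1,\ H^{1/3}\delta\}.$$

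All proofs are in Appendix B. In these examples the solver can always return a policy that ignores the state. A mixture of two such policies is feasible and earns substantial reward. No stationary combination does both.

## 4 Folding Outputs into the Dynamics

We now convert any policy $\sigma$, such as the mixture of Lemma 2.2, into the stationary policy

$$\bar\pi(a\mid s)=\frac1T\sum_{t=1}^T\pi^t(a\mid s).$$

Averaging action distributions normally fails because the policies interrupt one another. FOLD trains each new policy under interruption by its predecessors. Call $t$ uses

$$\mathcal M_t=\mathcal M[c_t,p_t],\qquad p_t=1-\frac{t-1}T,$$

where $c_t$ is the average of $\pi^1,\dots,\pi^{t-1}$ and $c_1$ is arbitrary.

The new policy also interrupts the old ones, which were not trained for this. We handle it by letting the new policy keep control once it has acted.

**Hybrids.** At each time step $k$, draw an independent label $U_k$ uniformly from $[T]$. The hybrid $\sigma_t$, for $0\le t\le T$, acts as follows:

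- If $U_k\le t$, it follows $\pi^{U_k}$.
- Otherwise it follows the *leader* $\pi^j$, where $j$ is the largest label at most $t$ drawn so far. If there is no such label, the leader is $\sigma$.

Thus $\sigma_0=\sigma$ and $\sigma_T=\bar\pi$. The hybrids use memory, but the last one never consults it.

**Roll-ins.** Let $\gamma'=\gamma(1-1/T)$ and draw $\tau$ with $\Pr(\tau=k)=(1-\gamma')\gamma'^k$. Run $\sigma_{t-1}$ for $\tau$ steps, with labels uniform on $[T]\setminus\{t\}$. Let $\nu_t$ be the law of $s_\tau$.

A *probe* of $\sigma_t$ or $\sigma_{t-1}$ performs this roll-in, sets $U_\tau=t$, and continues that hybrid with unrestricted labels. It reports $u(s_{\tau+\ell},a_{\tau+\ell})$, where independently $\Pr(\ell=k)=(1-\gamma)\gamma^k$.

> **Algorithm 1: FOLD**
>
> **Input:** a policy $\sigma$ and an integer $T\ge2$. Set $\eta=\sqrt{\ln m/(2T)}$.
>
> **For** $t=1,\dots,T$:
> 1. Set $\lambda^t_n\propto\exp\big(-\eta\sum_{j<t}\hat g_{j,n}\big)$.
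> 2. Call the solver on $(\mathcal M_t,\nu_t,\lambda^t)$ to obtain $\pi^t$.
> 3. Let $\hat g_t$ be one probe of $\sigma_t$ minus one probe of $\sigma_{t-1}$.
>
> **Return** $\bar\pi$.

**Lemma 4.1 (One Fold).** *Let $g_t$ be the mean of $\hat g_t$ given everything before step 3, and let $w=1/(T(1-\gamma'))\le H/T$. If call $t$ has accuracy $\delta_t$, then*

$$J(\sigma_t)-J(\sigma_{t-1})=w\,g_t,\qquad \langle\lambda^t,g_t\rangle\ge-\delta_t/p_t .$$

Each fold therefore moves the value vector a little, and almost never downhill in a direction we choose. The multiplier update keeps these moves from accumulating against any constraint.

**Theorem 4.2 (Folding).** *Let $\sigma$ be any policy, and let call $t$ have accuracy $\delta_t$. With probability at least $1-\zeta$, for every $n$,*

$$J_n(\bar\pi)\ \ge\ J_n(\sigma)-H\sum_{t=1}^T\frac{\delta_t}{T-t+1}-9H\sqrt{\frac{\ln(m/\zeta)}T}.$$

Outside the solver, this uses $2T$ trajectories of expected length at most $2H$.

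**Corollary 4.3 (Standard RL Is Enough).** *Given a solver of known accuracy $\delta$ and $\epsilon\in(0,1)$, take $T=\lceil324H^2\epsilon^{-2}\ln(2m/\zeta)\rceil$. With probability at least $1-\zeta$, $O(T)$ calls produce a stationary policy with*

$$\operatorname{err}(\bar\pi)\le\epsilon+\delta+H\delta(1+\ln T).$$

FOLD is blind. Together with Theorem 3.1(a), the corollary shows that the optimal error amplification in this model is $H$, up to logarithms. For mixtures it is $1$.

Theorem 4.2 also applies to $u=(\phi,-\phi)$ for any finite vector $\phi$ of features in $[-1,1]$. It then matches all feature expectations from both sides. Hence it converts mixture solutions of convex MDPs whose objectives are Lipschitz functions of those expectations.

### 4.1 FOLD with Function Approximation

The solver's representation is unrestricted. For a concrete instance, let it be ordinary approximate policy iteration.

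**Corollary 4.4 (Linear Dependence on Critic Error).** *Let $\mathcal A$ be finite. Suppose that for every stationary policy and every $\lambda\in\Delta_m$, normalized action values in the original MDP can be computed to a known uniform error $e$. Then polynomially many such computations and rollouts, in $H$, $1/\epsilon$ and $\log(m/\zeta)$, give with probability at least $1-\zeta$ a stationary policy with*

$$\operatorname{err}(\bar\pi)\le\epsilon+4H^3e .$$

Thus critic error of order $\epsilon$ suffices at a fixed horizon. Such critics are available from approximately realizable linear features and a generative model (Lattimore et al., 2020). The results cited in Section 1 use their own error measures and return log-linear policies, whereas ours returns an average of greedy policies.

### 4.2 FOLD with Few Policies

With a stronger solver we can take much larger folds. A *masked call* specifies a noisy MDP, nonempty sets $\mathcal A(s)$ of actions that may be requested, and signed weights with $\|\lambda\|_1\le1$. It returns the optimal action values to uniform accuracy $\delta$.

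We fold in one policy until the target reaches the boundary of the remaining achievable set. We then mask the actions that are poor for a supporting weight vector. This nearly fixes one coordinate of the value, so the process ends after $m$ stages.

**Theorem 4.5 (Few Calls and Few Policies).** *Let $\mathcal A$ be finite, $\epsilon\in(0,1/2)$ and $\delta\le\epsilon^2/(2000\,m^3H^2)$. With probability at least $1-\zeta$, $O(m^2\log^2(mH/\epsilon))$ masked calls produce deterministic stationary policies $\pi^1,\dots,\pi^m$ and weights $\beta\in\Delta_m$ such that*

$$\bar\pi(a\mid s)=\sum_{i=1}^{N+1}\beta_i\,\pi^i(a\mid s)\qquad\text{satisfies}\qquad\operatorname{err}(\bar\pi)\le\epsilon .$$

*The procedure also uses $\operatorname{poly}(m,H,1/\epsilon,\log(1/\zeta))$ rollouts. In general, fewer than $N+1$ deterministic policies cannot achieve error below $1/m$.*

The weights do not depend on the state. With one constraint, the controller consists of two greedy policies and a biased coin tossed at every step.

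## 5 Conclusion

An unmodified RL solver can produce a stationary solution of a CMDP when its earlier outputs are supplied as action noise and roll-ins. Its error grows by one factor of the horizon, up to logarithms, and blind reductions using these calls cannot do better.

Several limits remain. The solver must be accurate on the modified problems, which may be harder than the original one. The lower bounds do not cover reductions that learn their own state representations. With regularizers, they leave a gap between $H^{1/3}$ and $H$. We have not tested FOLD empirically.

## References

- Altman, E. *Constrained Markov Decision Processes.* 1999.
- Bertsekas, D. and Tsitsiklis, J. *Neuro-Dynamic Programming.* 1996.
- Beutler, F. and Ross, K. Optimal policies for controlled Markov chains with a constraint. *J. Math. Anal. Appl.*, 1985.
- Borwein, J. and Wolkowicz, H. Facial reduction for a cone-convex programming problem. *J. Austral. Math. Soc.*, 1981.
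- Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games.* 2006.
- Daumé III, H., Langford, J., and Marcu, D. Search-based structured prediction. *Machine Learning*, 2009.
- Ding, D., Wei, C.-Y., Zhang, K., and Ribeiro, A. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. arXiv:2306.11700, 2023.
- Feinberg, E. and Rothblum, U. Splitting randomized stationary policies in total-reward Markov decision processes. *Math. Oper. Res.*, 2012.
- Feinberg, E. and Shwartz, A. Constrained discounted dynamic programming. *Math. Oper. Res.*, 1996.
- Gladin, E., et al. Algorithm for constrained Markov decision process with linear convergence. AISTATS, 2023.
- Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization.* 1988.
- Grünbaum, B. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
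- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. ICML, 2002.
- Lattimore, T., Szepesvári, C., and Weisz, G. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- Le, H., Voloshin, C., and Yue, Y. Batch policy learning under constraints. ICML, 2019.
- Lu, M., Lin, M. Q., Chen, M., and Vaswani, S. Augmented Lagrangian method for last-iterate convergence for constrained MDPs. arXiv:2605.11694, 2026a.
- Lu, M., Lin, M. Q., Chen, M., and Vaswani, S. Last-iterate convergence for constrained MDPs: From dual descent to primal-dual. arXiv:2610.39524, 2026b.
- Miryoosefi, S., Brantley, K., Daumé III, H., Dudík, M., and Schapire, R. Reinforcement learning with convex constraints. arXiv:1906.09323, 2019.
- Moskovitz, T., O'Donoghue, B., Veeriah, V., Flennerhag, S., Singh, S., and Zahavy, T. ReLOAD: Reinforcement learning with optimistic ascent-descent for last-iterate convergence in constrained MDPs. arXiv:2302.01275, 2023.
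- Ross, S. and Bagnell, J. A. Efficient reductions for imitation learning. AISTATS, 2010.
- Scherrer, B. and Lesner, B. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. NeurIPS, 2012.
- Tessler, C., Efroni, Y., and Mannor, S. Action robust reinforcement learning and applications in continuous control. ICML, 2019.
- Ying, D., Ding, Y., and Lavaei, J. A dual approach to constrained Markov decision processes with entropy regularization. AISTATS, 2022.
- Zahavy, T., O'Donoghue, B., Desjardins, G., and Singh, S. Reward is enough for convex MDPs. NeurIPS, 2021.

## A Additional Related Work

Le et al. (2019), Miryoosefi et al. (2019) and Zahavy et al. (2021) reduce constrained or convex problems to standard RL and obtain mixtures. Lemma 2.2 is their argument. A stationary policy with the same occupancy measure always exists (Altman, 1999), but the classical formula needs state occupancies. Theorem 4.2 matches the required values without estimating them.

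The closest last-iterate reductions call an entropy-regularized solver (Ying et al., 2022; Gladin et al., 2023; Lu et al., 2026b). Gladin et al. already obtain logarithmic dependence on $1/\epsilon$ by cutting planes. Such analyses typically pass from objective error to constraint error through strong concavity, losing a square root. Other methods use optimistic or augmented-Lagrangian updates (Ding et al., 2023; Lu et al., 2026a). These methods store one policy, while Algorithm 1 stores $T$.

Gradually mixing new policies into an old one comes from conservative policy iteration (Kakade and Langford, 2002), SEARN (Daumé et al., 2009) and SMILe (Ross and Bagnell, 2010). The new ingredient here is the leader rule. It makes each change an exact comparison with a standard RL solution, and never queries $\sigma$ outside its own history. The noise model appears in action-robust RL (Tessler et al., 2019). A related horizon gap between stationary and non-stationary policies is known for approximate dynamic programming (Scherrer and Lesner, 2012).

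The existence of solutions with little randomization is classical (Beutler and Ross, 1985; Feinberg and Shwartz, 1996; Feinberg and Rothblum, 2012). Theorem 4.5 finds one with a number of calls independent of the state space. Its proof adapts facial reduction (Borwein and Wolkowicz, 1981) and algorithmic Carathéodory decompositions (Grötschel et al., 1988).

## B Theoretical Results

### B.1 Impossibility Results

**Proof of Theorem 3.1.** We construct solvers whose outputs are constant across states. By induction over calls, every noise policy and bonus chosen by a blind reduction is then constant across states. So is its final policy. The actions are $\pm1$, and $\kappa\in(0,1]$ is a reward scale.

*Parts (a) and (b).* Let $L$ be odd with $3\le L\le H/4$, and divide time into blocks of $2L$ steps. Put $\Gamma=\gamma^{2L}\ge1/2$.

A block is a *$+$ success* if most of its first $L$ executed actions are $+$ and all of its last $L$ are $+$. Define a *$-$ success* symmetrically. Throughout the next block, $u_0=\kappa$ after a $+$ success and $u_1=\kappa$ after a $-$ success. All other rewards are zero. The state records the current block's actions and the previous outcome. We start at a block boundary with no previous success, and require $J_1\ge\kappa\Gamma/2$.

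The equal mixture of the two constant deterministic policies is feasible, so $v^\star\ge\kappa\Gamma/2$. A state-independent policy gives one sign probability at most $1/2$. The corresponding value is at most $\kappa\Gamma2^{-L}$. Hence

$$\operatorname{err}\ge\kappa\Gamma\big(\tfrac12-2^{-L}\big)\ge3\kappa/16. \tag{1}$$

Now fix a call, and let $y_\pm$ be the probability of executing $\pm$ when it is requested. Conditioning on the first half of a block shows that any policy's expected weighted payoff for that block is at most

$$B=\kappa\max\{\lambda_0y_+^L,\ \lambda_1y_-^L\}.$$

The solver always requests the maximizing sign. Write $y$ for its execution probability. It loses at most $\kappa y^L\Pr(\mathrm{Bin}(L,y)<L/2)$ relative to $B$. For $y<1/2$ this is at most $\kappa2^{-L}$. For $y\ge1/2$, the Chernoff bound gives at most

$$\kappa\big(4y^3(1-y)\big)^{L/2}\le\kappa(27/64)^{L/2}\le\kappa(2/3)^L .$$

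From $\rho$, the solver therefore has accuracy $\kappa(2/3)^L$. Taking $\kappa=1$ and $L$ the largest odd integer at most $H/4$ proves (b).

From any other state, all rewards after some time $n\le4L$ come from blocks that have not yet begun. Thus $V^\star(s)$, the solver's value, and each optimal action value at $s$ lie in

$$\Big[\gamma^n\big(B-\kappa(2/3)^L\big),\ \ (1-\gamma^n)\kappa+\gamma^nB\Big].$$

This interval contains $B$ and has length at most $\kappa(4L/H+(2/3)^L)$. Take $L$ to be the smallest odd integer at least $3\ln H$. The length is then at most $15\kappa\ln H/H$. With $\kappa=\min\{1,H\delta/(15\ln H)\}$, both the returned policy and the constant critic $B$ have accuracy $\delta$. Equation (1) proves (a).

*Part (c).* Use blocks of length $L=\lceil H^{2/3}\rceil$ and put $\Gamma=\gamma^L\ge0.87$. Let $M=\sum_{k<L}w_ka_k$ be the mean executed action in a block, with weights $w_k=(1-\gamma)\gamma^k/(1-\Gamma)$. Throughout the next block, pay

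$$u=\kappa\big(\max\{M,0\},\ \max\{-M,0\}\big).$$

The first block pays zero. Again require $J_1\ge\kappa\Gamma/2$, so that $v^\star\ge\kappa\Gamma/2$.

Let $\bar x$ be the same weighted mean of the conditional expected actions. Orthogonality of martingale differences gives

$$\mathbb E|M-\bar x|\le\Big(\sum_kw_k^2\Big)^{1/2}\le\sqrt{2/L}. \tag{2}$$

For a state-independent policy, $\bar x$ is a constant. One of its two values is therefore at most $\kappa\Gamma\sqrt{2/L}$. Since $L\ge64$, its error is at least $\kappa/4$.

Fix a call. The weighted payment is a function $\varphi(M)$ that is $\kappa$-Lipschitz and satisfies $|\varphi|\le\kappa$. Write the bonus as a concave function $f(y)$ of the mean requested action. The mean executed action is an affine function $x(y)$. The solver returns a constant mean $y^\star$ maximizing

$$F(y)=f(y)+\Gamma\varphi(x(y)).$$

Up to its discount weight, a full block contributes $\sum_kw_kf(y_k)+\Gamma\varphi(M)$. By concavity and (2), its expectation under any policy is at most $F(y^\star)+\kappa\sqrt{2/L}$. Under $y^\star$ it is at least $F(y^\star)-\kappa\sqrt{2/L}$.

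It remains to account for an initial partial block. Its payment costs the solver at most $2\kappa L/H$. Since $f(y^\star)\ge\max f-2\kappa$, its bonus costs at most another $2\kappa L/H$. From every state, the total loss is at most

$$\kappa\big(2\sqrt{2/L}+4L/H\big)\le7\kappa H^{-1/3}.$$

Take $\kappa=\min\{1,H^{1/3}\delta/7\}$. ∎

### B.2 Analysis of FOLD

We use the regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For any $\ell_1,\dots,\ell_T\in[-2,2]^m$, the weights of Algorithm 1 applied to these vectors satisfy

$$\sum_t\langle\lambda^t,\ell_t\rangle-\min_n\sum_t\ell_{t,n}\le\sqrt{8T\ln m}. \tag{3}$$

**Proof of Lemma 2.2.** Run exponential weights for $K$ rounds. In round $j$, call the solver with $\lambda^j$ and estimate the returned value by $\hat J^j\in[-1,1]^m$, to accuracy $\xi=\epsilon/4$ in each coordinate. Let $v_j$ be the largest $v\in[-1,1]$ with

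$$\big\langle\lambda^j,\hat J^j-(v,-\theta)\big\rangle\ge-\delta-\xi .$$

The optimal weighted value is at least $\langle\lambda^j,b^\star\rangle$, so $v_j$ exists and $v_j\ge v^\star$. Use $\ell_j=\hat J^j-(v_j,-\theta)$. By (3), the uniform mixture has error at most $\delta+2\xi+\sqrt{8\ln m/K}$. Take $K=\lceil32\epsilon^{-2}\ln m\rceil$. ∎

**Proof of Lemma 4.1.** Run $\sigma_t$ and $\sigma_{t-1}$ with the same randomness. They coincide until label $t$ first appears. The probability that this happens at time $k$, multiplied by $\gamma^k$, is

$$\frac1T\gamma'^k=w(1-\gamma')\gamma'^k .$$

Conditionally on that event, earlier labels are independent and uniform on $[T]\setminus\{t\}$. This is the roll-in. A probe is an unbiased estimate of the normalized return from then on, which proves the identity.

For the inequality, write $\pi=\pi^t$, $p=p_t$ and $c=c_t$. Let $V^\star$ and $V^\pi$ be values in $\mathcal M_t$ for the weights $\lambda^t$. For $\bullet\in\{\star,\pi\}$ define

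$$W^\bullet(s,a)=(1-\gamma)\langle\lambda^t,u(s,a)\rangle+\gamma\sum_{s'}P(s'\mid s,a)V^\bullet(s').$$

This is the return when the first action is executed without noise. A policy in the second argument denotes an average over its actions.

At time $\tau$, the hybrid $\sigma_t$ executes $\pi$, which remains the leader forever. Afterwards it executes $p\pi+(1-p)c$. Its expected weighted return is therefore $\mathbb E_{\nu_t}W^\pi(s,\pi)$.

At time $\tau$, the hybrid $\sigma_{t-1}$ executes its leader's action. At every later step, we can view it as first requesting its leader's action, which depends only on the past and the current state. A fresh label then replaces that action by one from $c$ with probability $1-p$. This is a policy with memory in $\mathcal M_t$, so its continuation value is at most $V^\star$. Its expected weighted return is at most $\mathbb E_{\nu_t}\sup_aW^\star(s,a)$.

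Finally, the Bellman equations and $W^\star\ge W^\pi$ give

$$
\begin{aligned}
V^\star(s)-V^\pi(s)&=p\Big(\sup_aW^\star(s,a)-W^\pi(s,\pi)\Big)+(1-p)\big(W^\star-W^\pi\big)(s,c)\\
&\ge p\Big(\sup_aW^\star(s,a)-W^\pi(s,\pi)\Big).
\end{aligned}
$$

Average over $\nu_t$ and apply Definition 2.1. ∎

**Proof of Theorem 4.2.** Put $Z_{t,n}=\hat g_{t,n}-\langle\lambda^t,\hat g_t\rangle\in[-4,4]$. By (3), $\sum_tZ_{t,n}\ge-\sqrt{8T\ln m}$ for every $n$. The conditional mean of $Z_{t,n}$ is $g_{t,n}-\langle\lambda^t,g_t\rangle$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\zeta$, for every $n$,

$$\sum_t\big(g_{t,n}-\langle\lambda^t,g_t\rangle\big)\ge-\sqrt{8T\ln m}-\sqrt{32T\ln(m/\zeta)}\ge-9\sqrt{T\ln(m/\zeta)}.$$

Telescoping Lemma 4.1 gives

$$J_n(\bar\pi)-J_n(\sigma)=w\sum_tg_{t,n}\ge-w\Big(\sum_t\frac{\delta_t}{p_t}+9\sqrt{T\ln(m/\zeta)}\Big).$$

Use $w\le H/T$ and $Tp_t=T-t+1$. ∎

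**Proof of Corollary 4.3.** Apply Lemma 2.2 with $\epsilon/2$, using Monte Carlo evaluations that all succeed with probability $1-\zeta/2$. Then apply Theorem 4.2 with $\zeta/2$, and use $\sum_{j\le T}1/j\le1+\ln T$. ∎

**Proof of Corollary 4.4.** We implement the solver by approximate policy iteration (Bertsekas and Tsitsiklis, 1996). The action value of $\pi$ in $\mathcal M[c,p]$ is

$$p\,q^{\pi'}(s,a)+(1-p)\,q^{\pi'}(s,c),\qquad\pi'=p\pi+(1-p)c,$$

where $q^{\pi'}$ refers to the original MDP. Acting greedily on its estimate therefore loses at most $e'=2pe$ in the improvement step.

Let $V_j$ be the successive values and $\mathcal T$ the Bellman optimality operator. Then $V_{j+1}\ge V_j-He'$, and hence

$$V_{j+1}\ge\mathcal TV_j-e'-\gamma He'=\mathcal TV_j-He'.$$

Contraction gives $\|V^\star-V_j\|_\infty\le2\gamma^j+2H^2pe$.

Substitute this accuracy into Lemma 2.2 and Theorem 4.2. The terms involving $e$ total at most $2H^2e+2H^3e\le4H^3e$. The remaining terms are at most $\epsilon$ for $T=O(H^2\epsilon^{-2}\log(m/\zeta))$ and $j=O(H\log(HT/\epsilon))$. ∎

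### B.3 Analysis with Few Policies

In this subsection, divide $u$, $J$ and all targets by $\sqrt m$, so that $\|u\|_2\le1$. Norms are Euclidean. Weights in the unit ball now correspond to valid masked calls. Set

$$\omega=\frac{\epsilon}{3m},\qquad\alpha=\frac{\omega}{3H},\qquad\xi=\frac{\alpha\omega}{33m}.$$

The assumption on $\delta$ gives $2H\delta\le\xi$ and $2\delta\le\alpha$. We condition on all Monte Carlo estimates of value vectors being within $\xi$. Polynomially many rollouts ensure this with probability $1-\zeta$.

For a masked noisy MDP, let $\mathcal K$ be the set of value vectors of all policies started from $\rho$. It is convex, because policies can be mixed. Let $h(\lambda)=\sup_{x\in\mathcal K}\langle\lambda,x\rangle$.

**Lemma B.1 (Estimating Distances).** *Let $C$ be a nonzero subspace or the nonnegative orthant, with projection $\Pi_C$, and let $\|z\|\le2$. Define $\psi(\lambda)=\langle\lambda,z\rangle-h(\lambda)$ and*

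$$D=\max_{\lambda\in C,\ \|\lambda\|\le1}\psi(\lambda)=\inf_{x\in\mathcal K}\|\Pi_C(z-x)\| .$$

*With $O(m\log(1/\xi))$ calls, one finds $\hat D$ and $\hat\lambda\in C$ with $\|\hat\lambda\|\le1$ such that*

$$D-7\xi\le\hat D\le\psi(\hat\lambda)+2\xi .$$

*The left inequality also holds when $\mathcal K$ is replaced by the convex hull $\hat{\mathcal K}$ of the value estimates obtained.*

*Proof.* The two expressions for $D$ agree by the minimax theorem.

A call at $\lambda$ gives a greedy policy with loss at most $2H\delta\le\xi$. Its estimated value $\hat x$ has norm at most one. It satisfies $\langle\lambda,\hat x\rangle\ge h(\lambda)-2\xi$, and $\langle\mu,\hat x\rangle\le h(\mu)+\xi$ whenever $\|\mu\|\le1$. Record the score $\langle\lambda,z-\hat x\rangle$, which is at most $\psi(\lambda)+2\xi$.

Start from $G=\{\lambda\in C:\|\lambda\|\le1\}$. Repeatedly query the centroid $\lambda$ of the remaining set, and discard all $\mu$ with $\langle\mu-\lambda,z-\hat x\rangle\le0$. For a discarded point, $\psi(\mu)$ is at most the score plus $\xi$. Let $\hat D$ be the largest score and $\hat\lambda$ its query.

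A halfspace through the centroid of a convex body contains at least a $1/\mathrm e$ fraction of its volume (Grünbaum, 1960). After at most $\lceil3m\ln(1/\xi)\rceil$ cuts, some point of $(1-\xi)\lambda^\star+\xi G$ has therefore been discarded, where $\lambda^\star$ maximizes $\psi$ on $G$. Since $\psi$ is $3$-Lipschitz, that point has $\psi\ge D-6\xi$. Thus $\hat D\ge D-7\xi$. The same argument applies to $\hat{\mathcal K}$, which contains every $\hat x$. ∎

We will use the following consequence. If $\hat D>e+2\xi$ for some $e\ge0$, then $\hat\lambda\ne0$, and the unit vector $\lambda=\hat\lambda/\|\hat\lambda\|$ satisfies

$$h(\lambda)<\langle\lambda,z\rangle-e. \tag{4}$$

**Lemma B.2 (Masking).** *Suppose $x\in\mathcal K$ and a unit vector $\lambda$ satisfy $\langle\lambda,x\rangle\ge h(\lambda)-11\xi$. One call produces a smaller mask whose value set $\mathcal K'\subseteq\mathcal K$ contains a point within $22\xi/\alpha$ of $x$. Moreover, $|\langle\lambda,x'-x\rangle|\le\omega$ for every $x'\in\mathcal K'$.*

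*Proof.* Keep the allowed actions whose estimated value is within $2\alpha$ of the largest. Let $\Delta(s,a)=V^\star(s)-q^\star(s,a)\ge0$. Kept actions have $\Delta\le3\alpha$, and removed actions have $\Delta>\alpha$. For any policy $\sigma$ with requested actions $a_k$, telescoping the Bellman equation gives

$$h(\lambda)-\langle\lambda,J(\sigma)\rangle=\mathbb E\sum_k\gamma^k\Delta(s_k,a_k). \tag{5}$$

Every point of $\mathcal K'$ thus has weighted value in $[h(\lambda)-\omega,h(\lambda)]$. So does $x$, since $11\xi\le\omega$.

Take a policy with value $x$, and let $\tau$ be the first time it requests a removed action. By (5), $\mathbb E\gamma^\tau\le11\xi/\alpha$. Switch at that time to any policy respecting the new mask. The value changes by at most $2\,\mathbb E\gamma^\tau$. ∎

**Proof of Theorem 4.5.**

*Finding a target.* For $v\in[-1,2]$, put $b_v=(v,-\theta)/\sqrt m$, with $v$ and $\theta$ in their original units. Apply Lemma B.1 to the original MDP, the orthant and $b_v$. Accept $v$ if $\hat D\le2\xi$.

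Every $v\le v^\star$ is accepted, because $D=0$. The value $2$ is rejected, because $D\ge1/\sqrt m>9\xi$. Bisection finds an accepted $v$ and a rejected $v'$ with $0<v'-v\le\xi$. In particular, $v>v^\star-\xi$.

The accepted run supplies $z\in\hat{\mathcal K}$ with $\|(b_v-z)_+\|\le9\xi$. Hence $z\ge b^\star-10\xi$ coordinatewise, and some $x\in\mathcal K$ has $\|x-z\|\le\xi$. By (4), the rejected run supplies a unit vector $\lambda^0\ge0$ with $h(\lambda^0)<\langle\lambda^0,b_{v'}\rangle$. Therefore

$$\langle\lambda^0,x\rangle\ge\langle\lambda^0,b_v\rangle-10\xi>h(\lambda^0)-11\xi .$$

Apply Lemma B.2, and call the resulting value set $\mathcal K_1$.

*The invariant.* At stage $i\ge1$, the noise executes $\pi^j$ with probability $\beta_j$ for each $1\le j<i$. The remaining probability is $p=1-\sum_{j<i}\beta_j$. We have a mask, its value set $\mathcal K_i$, and orthonormal vectors $\lambda^0,\dots,\lambda^{i-1}$ with orthogonal complement $E_i$. With $e_i=i\omega/m$, we maintain

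$$\inf_{x\in\mathcal K_i}\|\Pi_{E_i}(x-z)\|\le e_i,\qquad|\langle\lambda^j,x-z\rangle|\le2\omega\quad(x\in\mathcal K_i,\ j<i). \tag{6}$$

This holds for $i=1$, because $11\xi+22\xi/\alpha\le\omega/m$.

*One stage.* Let $\pi^i$ be greedy for the action values that defined the latest mask, so that it respects that mask. If $i=m$, set $\beta_i=p$ and stop.

Otherwise, for $\beta\in[0,p]$, transfer probability $\beta$ from the requested action to $\pi^i$. Call the resulting value set $\mathcal K_i(\beta)$. It is contained in $\mathcal K_i$, since the agent could have made those requests itself. Define

$$D(\beta)=\inf_{x\in\mathcal K_i(\beta)}\|\Pi_{E_i}(x-z)\|.$$

Couple two choices $\beta,\beta'$ until the first step at which their noise differs. This happens with probability at most $|\beta-\beta'|$ per step, so $D$ is $2H$-Lipschitz.

Estimate $D$ by Lemma B.1 with $C=E_i$. If $\hat D(p)\le e_i+2\xi$, set $\beta_i=p$ and stop. In this case $D(p)\le e_i+9\xi\le2\omega$.

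Otherwise, since $\hat D(0)\le e_i+2\xi$, bisection finds $\beta<\beta'$ with

$$\beta'-\beta\le\frac{\xi}{2H},\qquad\hat D(\beta)\le e_i+2\xi<\hat D(\beta').$$

Set $\beta_i=\beta'$. Then $D(\beta_i)\le e_i+10\xi$, so some $x\in\mathcal K_i(\beta_i)$ has $\|\Pi_{E_i}(x-z)\|\le e_i+11\xi$. Let $h$ be the support function of this set. By (4), we obtain a unit vector $\lambda^i\in E_i$ with

$$h(\lambda^i)<\langle\lambda^i,z\rangle-e_i\le\langle\lambda^i,x\rangle+11\xi .$$

Apply Lemma B.2 to obtain $\mathcal K_{i+1}\subseteq\mathcal K_i$. Its projected distance from $z$ is at most $e_i+11\xi+22\xi/\alpha\le e_{i+1}$. Every $x'\in\mathcal K_{i+1}$ satisfies

$$|\langle\lambda^i,x'-z\rangle|\le\omega+e_i+11\xi\le2\omega .$$

The earlier inequalities persist by inclusion. This establishes (6) for $i+1$.

*Conclusion.* On stopping, all probability has been assigned to at most $m$ deterministic policies. By (6) and the stopping rule, $\|J(\bar\pi)-z\|\le2\omega\sqrt m$. Undoing the rescaling gives

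$$\operatorname{err}(\bar\pi)\le\sqrt m\,\big(2\omega\sqrt m+10\xi\big)\le3\omega m=\epsilon .$$

There are at most $m$ bisections. Each uses Lemma B.1 $O(\log(H/\xi))$ times, which gives the stated number of calls.

For the last claim, take one state, actions $0,\dots,N$, rewards $u_n(a)=\mathbf 1\{a=n\}$, and thresholds $\theta_n=-1/m$. Then $v^\star=1/m$. Error below $1/m$ requires positive probability on all $m$ actions, and hence at least $N+1$ deterministic policies. ∎
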